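# The sharp high-accuracy complexity of arc-search path following for symmetric optimization in the Frobenius neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Mizuno-Todd-Ye predictor-corrector infeasible-interior-point method for symmetric optimization that searches along ellipses and takes $\mathcal O(\log\log r)$ corrector steps per iteration, where $r$ is the rank. If the problem has an optimal pair with zero duality gap, the method reaches precision $\varepsilon$ in $\mathcal O((r\log r)^{1/3}\log\varepsilon^{-1})+C_0$ iterations. Strict complementarity is not assumed. The constant $C_0$, which we do not estimate, depends only on the cone and on a bound for the size of a solution relative to the starting point. With arcs of order $k$ the leading coefficient is $\mathcal O((r\log^{k-1}r)^{1/(k+1)})$.

For each fixed $k$ this coefficient is optimal, including the logarithm, among methods that move in a Frobenius neighborhood along arcs contained in $k$-dimensional affine subspaces. Thus, as $\varepsilon\to0$, the worst-case number of steps per digit in this neighborhood is $\Theta(\sqrt r)$ for lines and $\Theta((r\log r)^{1/3})$ for ellipses.

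**MSC:** 90C22; 90C25; 90C51

**Keywords:** symmetric optimization; arc-search; infeasible-interior-point method; iteration complexity; lower bound

## 1 Introduction

This paper asks how much arc-search can lower the iteration complexity of path following for symmetric optimization (SO). The class SO contains linear (LO), second-order cone (SOCO) and semi-definite optimization (SDO). Over a cone of rank $r$, the classical bound for feasible interior-point methods (IPMs) is $\mathcal O(\sqrt r\log\varepsilon^{-1})$ [2, 3]. The Mizuno-Todd-Ye predictor-corrector (MTY-PC) scheme [4] is a standard way to attain it.

Y. Yang [5] proposed replacing the straight predictor by an ellipse. X. Yang and Zhang [1] combined the ellipse with an infeasible MTY-PC method for SO, with the aim of improving the complexity. They obtained $\mathcal O(r\log\varepsilon^{-1})$, which straight steps also achieve [6]. The analyses of power-series methods for LO [7, 8] and a recent arc-search analysis for SDO [9] do not bring the exponent of $r$ below $1/2$ either. These results leave open whether arcs can do anything, in the worst case, that lines cannot.

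For LO the high-accuracy regime is well understood. The central path is nearly straight outside boundedly many pieces [10], and the MTY-PC method exploits this [11]. In SDO without strict complementarity the path involves fractional powers of its parameter [12]. Mohammad-Nezhad, Sampourmahani and Terlaky [13] recover local superlinear convergence by reparametrizing it. They assume a predictor regularity condition, and the order of their predictor is at least a ramification index of the instance. We fix the order of the arc and allow the instance to be arbitrary. The lower bounds for LO in [14, 15] do not settle this question, since each of their instances is difficult only over a bounded range of precisions.

We prove two main results.

**Upper bound (Theorem 4.7).** Suppose that there is an optimal pair with zero gap and $\operatorname{tr}(x^*+s^*)\le\Psi r\rho$, and start from $x^0=s^0=\rho e$. An infeasible MTY-PC method with arcs of order $k$ stops within
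$$C\,(r\log^{k-1}r)^{1/(k+1)}\log\varepsilon^{-1}+C_0$$
iterations. Here $C$ is absolute, and $C_0$ depends only on the cone, $k$ and $\Psi$. The ellipse has $k=2$. The choice $k=\lceil\log r\rceil$ gives the coefficient $\mathcal O(\log r)$.

**Lower bound (Theorem 5.5).** For fixed $k$ and large $r$, there is one strictly feasible SDO problem of order $r$ that requires $\Omega((r\log^{k-1}r)^{1/(k+1)}\log\varepsilon^{-1})$ arcs for every $\varepsilon$. The arcs may be any curves that stay in a Frobenius neighborhood of fixed radius less than one and lie in $k$-dimensional affine subspaces.

The constant $C_0$ comes from a compactness argument, so the improvement over $\sqrt r$ concerns high accuracy. Our algorithm differs from that of [1] in two respects: it uses a scaling-invariant test on the arc, and it repeats the corrector. We assume exact arithmetic.

The upper bound rests on a structural fact. Outside boundedly many scales, the central path is close to an orbit of a one-parameter group of cone automorphisms. This is an SO counterpart of the picture of Vavasis and Ye [10].

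Several ingredients have precedents. The feasible case of identity (8) below is used by Permenter [16]. Lemma 4.3 is an analogue for exponential sums of the weighted Markov inequality of Nevai and Totik [17]. The lower bounds use Khachiyan's chain of repeated squares, and they pad the rank with redundant constraints as in [14].

Section 2 collects facts on Euclidean Jordan algebras, and Section 3 presents the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes.

## 2 Euclidean Jordan algebra

We follow [3, 18]. Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r\ge2$, with identity $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, its norm $\|\cdot\|$, and the order $\preceq$ defined by $\mathcal K$. The multiplication operator is $L_x$ and the quadratic representation is $Q_x$. We have $\|x\circ s\|\le\|x\|\|s\|$. By [3, Lemma 30],
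$$\|Q_{x^{1/2}}s-te\|\le\|x\circ s-te\|\qquad(x,s\in\operatorname{int}\mathcal K,\ t\in\mathbb R).\tag{1}$$
The value of $t$ is immaterial here because $Q_{x^{1/2}}s$ and $x\circ s$ have the same trace.

Let $\mathcal G$ be the identity component of the automorphism group of $\mathcal K$. Each $g\in\mathcal G$ equals $Q_aO$, where $a\in\operatorname{int}\mathcal K$ and $O$ is an orthogonal automorphism of $\mathcal J$ [18, Theorem III.5.1]. Hence, for $x=ge$,
$$x^{-1}=g^{-*}e,\qquad \|g\|_{\rm op}=\lambda_{\max}(x),\qquad \|Q_{x^{-1/2}}h\|=\|g^{-1}h\|.\tag{2}$$

**Proposition 2.1** ([18, Section VI.3], applied to each simple factor). *There is a closed semialgebraic subgroup $\mathcal T\subset\mathcal G$ that acts simply transitively on $\operatorname{int}\mathcal K$. Its elements are block triangular with respect to a Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$, and their diagonal blocks are positive multiples of the identity.*

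Let $\mathfrak t$ be the Lie algebra of $\mathcal T$. It follows that $g\mapsto ge$ is a diffeomorphism from $\mathcal T$ onto $\operatorname{int}\mathcal K$, and that $D\mapsto De$ is an isomorphism from $\mathfrak t$ onto $\mathcal J$. Every $D\in\mathfrak t$ has real spectrum and a minimal polynomial of degree at most $r(r+1)/2$.

**Lemma 2.2.** *If $a\in\operatorname{int}\mathcal K$ and $\Delta=\operatorname{tr}(a+a^{-1})-2r$, then $\|a-e\|\le\sqrt\Delta+\Delta$.*

*Proof.* For the eigenvalues $\lambda_i$ of $a$, put $d_i=(\lambda_i-1)^2/\lambda_i$. Then $\sum d_i=\Delta$ and $|\lambda_i-1|\le\sqrt{d_i}+d_i$. The triangle inequality gives the result. □

## 3 Preliminary discussions and algorithm

### 3.1 SO problem and infeasible central path

Let $A:\mathcal J\to\mathbb R^m$ be surjective. We consider
$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{\langle b,y\rangle: A^*y+s=c,\ s\in\mathcal K\},$$
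with the starting point $(\rho e,0,\rho e)$, $\rho>0$.

**Assumption 1.** There is a feasible $z^*=(x^*,y^*,s^*)$ with $\langle x^*,s^*\rangle=0$ and $\operatorname{tr}(x^*+s^*)\le\Psi r\rho$, where $\Psi\ge1$.

Dividing $b$ and $c$ by $\rho$, we take $\rho=1$. For $0<\mu\le1$, let $\mathcal F(\mu)$ be the set of $z=(x,y,s)$ with
$$Ax-b=\mu(Ae-b),\qquad A^*y+s-c=\mu(e-c).$$
This set contains the interior point $\mu(e,0,e)+(1-\mu)z^*$. It therefore contains a unique interior point $z(\mu)$ with $x(\mu)\circ s(\mu)=\mu e$, and $z(\mu)$ is smooth in $\mu$.

The Frobenius neighborhood and the local norm are
$$\mathcal N(\gamma,\mu)=\{z\in\mathcal F(\mu): x,s\in\operatorname{int}\mathcal K,\ \|Q_{x^{1/2}}s-\mu e\|\le\gamma\mu\},$$
$$\|\Delta z\|_\mu^2=\|Q_{x(\mu)^{-1/2}}\Delta x\|^2+\|Q_{s(\mu)^{-1/2}}\Delta s\|^2 .$$
Both are scaling invariant. We ignore the $y$-component in all norms.

### 3.2 Foundation of the algorithm

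Let $z\in\mathcal N(\gamma,\mu)$, and let $p$ be its Nesterov-Todd scaling point, so that $Q_px=Q_{p^{-1}}s$. The *scaled coordinates at $z$*, marked by a tilde, are obtained by applying $\mu^{-1/2}Q_p$ to primal vectors and $\mu^{-1/2}Q_{p^{-1}}$ to dual vectors. Then $\tilde x=\tilde s=:v$ and $\|v^2-e\|\le\gamma$. The scaled images of $\ker A$ and $\operatorname{range}A^*$ are orthogonal complements.

Put $z_0=z$. The predictor directions $z_1,z_2,\dots$ solve
$$Ax_1=b-Ax,\quad A^*y_1+s_1=c-A^*y-s,\quad v\circ(\tilde x_1+\tilde s_1)=-v^2,\tag{3}$$
$$Ax_j=0,\quad A^*y_j+s_j=0,\quad v\circ(\tilde x_j+\tilde s_j)=-\sum_{i=1}^{j-1}\tilde x_i\circ\tilde s_{j-i}\quad(j\ge2).\tag{4}$$
These systems share one matrix. The *arc of order $k$* is
$$z[\delta]=\sum_{j=0}^k\delta^jz_j .\tag{5}$$
For $k=2$ we also allow the ellipse of [1, 5],
$$z[\delta]=z+\sin\theta\,z_1+2(1-\cos\theta)z_2,\qquad\delta=\sin\theta .\tag{6}$$
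Note that $\delta^2\le2(1-\cos\theta)\le\delta^2+\delta^4$. In both cases $z[\delta]\in\mathcal F((1-\delta)\mu)$. When $z=z(\mu)$, we write $\hat z_j$ and $\hat z[\delta]$ for the directions and the arc.

A corrector step replaces $z$ by $z+\Delta z$, where
$$A\Delta x=0,\qquad A^*\Delta y+\Delta s=0,\qquad v\circ(\Delta\tilde x+\Delta\tilde s)=e-v^2.$$
We use the standard estimate, proved in [1, Lemmas 4.12 and 4.13].

**Lemma 3.1.** *For $\gamma\le1/2$, a corrector step maps $\mathcal N(\gamma,\mu)$ into $\mathcal N\big(\tfrac{\gamma^2}{2(1-\gamma)},\mu\big)\subset\mathcal N(\gamma^2,\mu)$. The new point has $\langle x,s\rangle=r\mu$.*

### 3.3 Framework of the algorithm

**Algorithm 1.** Choose $\varepsilon\in(0,1)$ and $k\ge1$. Set $\eta=2^{-11}r^{-(k+1)}$, $z=(e,0,e)$ and $\mu=1$.

- **Step 1.** If $\mu\le\varepsilon$, stop.
- **Step 2 (Predictor).** Solve (3) and (4) for $j\le k$. Find the largest $\bar\delta\le1-\varepsilon/\mu$ such that $z[\delta]\in\mathcal N(1/2,(1-\delta)\mu)$ for all $\delta\in[0,\bar\delta]$. Set $z:=z[\bar\delta]$ and $\mu:=(1-\bar\delta)\mu$.
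- **Step 3 (Corrector).** Take $\lceil\log_2\log_2\eta^{-1}\rceil$ corrector steps and return to Step 1.

By Lemma 3.1, every iteration begins in $\mathcal N(\eta,\mu)$. At that moment the gap $\langle x,s\rangle$ and both residuals equal $\mu$ times their initial values. The algorithm does not use $\Psi$.

## 4 Complexity analysis

Assumption 1 is in force throughout this section. The letter $C$ denotes absolute constants that may change from line to line.

### 4.1 Technical results

We first compare the computed directions with those at the central point.

**Lemma 4.1.** *Let $z\in\mathcal N(\gamma,\mu)$ with $0\le\gamma\le2^{-9}$. Let $|\cdot|$ be the Euclidean norm in the scaled coordinates at $z$, and put $V=\max\{1,|z_1|\}$. Then:*

1. *The norms $|\cdot|$ and $\|\cdot\|_\mu$ differ by a factor of at most $2$.*
2. *The map $\delta\mapsto z((1-\delta)\mu)$ extends holomorphically to $|\delta|<1/(32V)$. It stays within $1/16$ of $z$ there, and its Taylor coefficients are the $\hat z_j$.*
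3. *$|z_j|\le(32V)^j/16$ for $j\ge1$, and $|z_j-\hat z_j|\le8\gamma(32V)^j$ for $j\ge0$.*
4. *$V\le\max\{1,4\|\hat z_1\|_\mu\}$.*

*Proof.* For $h\in\mathcal J$, let $Bh$ be the pair of projections of $L_v^{-1}h$ onto the scaled $\ker A$ and its complement. Then $|Bh|\le2\|h\|$.

Fix $W\in\{v^2,e\}$. A scaled increment $Z=(X,S)$ leads to a point of $\mathcal F((1-\delta)\mu)$ with $(v+X)\circ(v+S)=(1-\delta)W$ exactly when
$$Z=\delta\tilde z_1+B\big[(1-\delta)(W-v^2)-X\circ S\big].\tag{7}$$
In the complexified algebra, $\|X\circ S\|\le2\|X\|\|S\|\le|Z|^2$. For complex $|\delta|\le1/(32V)$ and $|Z|\le1/16$, the right side of (7) has norm at most $1/32+4\gamma+1/128<1/16$, and it is $\frac12$-Lipschitz in $Z$.

Hence there is a unique fixed point $Z_W(\delta)$ in this ball. It is holomorphic in $\delta$ and real for real $\delta$. The two maps differ by at most $4\gamma$, so $|Z_e-Z_{v^2}|\le8\gamma$.

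For real $\delta\ge0$, the eigenvalues of $v+X$ and $v+S$ lie in $[1/2,2]$. Thus $Z_e(\delta)$ represents $z((1-\delta)\mu)-z$, and $\delta=0$ gives part 1. Comparing coefficients with (3) and (4) shows that $Z_{v^2}=\sum_{j\ge1}\delta^j\tilde z_j$. The case $z=z(\mu)$ identifies the coefficients in part 2.

Cauchy's estimates give part 3. Finally, if $V>1$, then $V\le2\|\hat z_1\|_\mu+256\gamma V$, which gives part 4. □

**Lemma 4.2.** *Put $x^\circ=e-x^*$, $s^\circ=e-s^*$ and*
$$H(\mu)=\langle x^\circ,s(\mu)\rangle+\langle s^\circ,x(\mu)\rangle-\mu\langle x^\circ,s^\circ\rangle .$$
*For $\mu,\mu'\in(0,1]$,*
$$\langle x(\mu),s(\mu')\rangle+\langle x(\mu'),s(\mu)\rangle=r(\mu+\mu')-(\mu-\mu')\big(H(\mu)-H(\mu')\big).\tag{8}$$
*Moreover, $0\le H(\mu)\le2\Psi r$ and $\|\hat z_1\|_\mu\le9\Psi r$.*

*Proof.* The vector $x(\mu)-x(\mu')-(\mu-\mu')x^\circ$ lies in $\ker A$, and $s(\mu)-s(\mu')-(\mu-\mu')s^\circ$ lies in $\operatorname{range}A^*$. Expanding their zero inner product gives (8).

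The same computation applies to $\mu'=0$ with $z(0):=z^*$, for which $H(0)=\tau:=\operatorname{tr}(x^*+s^*)$. Writing $x=x(\mu)$, $s=s(\mu)$ and $H=H(\mu)$, we get
$$0\le\xi:=\langle x,s^*\rangle+\langle x^*,s\rangle=\mu(r+\tau-H).$$
By definition $H=\operatorname{tr}(x+s)-\xi-\mu(r-\tau)$. Therefore $\operatorname{tr}(x+s)=(1-\mu)H+2r\mu$. Since $\operatorname{tr}(x+s)\ge2r\sqrt\mu$, we obtain $0\le H\le r+\tau$, using continuity at $\mu=1$. It follows that $\operatorname{tr}(x+s)+\xi\le3r+\tau\le4\Psi r$.

In the scaled coordinates at $z(\mu)$, let $P$ and $P'$ be the images of $\mu x^\circ$ and $\mu s^\circ$. A primal vector $a\in\mathcal K$ satisfies $\|\tilde a\|\le\operatorname{tr}\tilde a=\langle a,s\rangle/\mu$, and similarly for dual vectors. Hence $\|P\|+\|P'\|\le\operatorname{tr}(x+s)+\xi\le4\Psi r$.

The vectors $\tilde x_1+P$ and $\tilde s_1+P'$ are orthogonal and sum to $P+P'-e$. Thus $\|\hat z_1\|_\mu\le\sqrt r+2(\|P\|+\|P'\|)\le9\Psi r$. □

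The next lemma turns growth bounds on the real line into bounds on a complex disc.

**Lemma 4.3.** *Let $D$ be a real linear operator with spectrum in $[-\frac12,\frac12]$ and minimal polynomial of degree at most $N$, where $N\ge3$. Let $f(\zeta)=\ell(e^{\zeta D}h)$ for a vector $h$ and a linear functional $\ell$. Suppose that $a\ge0$ and*
$$|f(u)|\le(1+a|u|)^2e^{|u|/2}\qquad(u\in\mathbb R).$$
*Then $|f(\zeta)|\le C(1+a/\log N)^2$ for all complex $|\zeta|\le1/\log N$.*

*Proof.* The operator $e^D$ is annihilated by a polynomial $\prod_{i=1}^N(w-w_i)$ with all $w_i\in I=[e^{-1/2},e^{1/2}]$. Newton's interpolation formula for $w^\zeta$ gives
$$e^{\zeta D}=\sum_{j=0}^{N-1}d_j\prod_{i\le j}(e^D-w_i),\qquad |d_j|\le\max_{w\in I}\Big|\binom\zeta jw^{\zeta-j}\Big|\le(4e)^N\quad(|\zeta|\le N).$$
The absolute values of the coefficients of each product sum to at most $3^N$. Hence, for $|\zeta|\le N$,
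$$|f(\zeta)|\le N(12e)^N\max_{0\le j<N}|f(j)|\le e^{CN}(1+aN)^2 .$$

On the upper half-disc of radius $N$, put $F(\zeta)=f(\zeta)/(1-ia\zeta)^2$. There $|1-ia\zeta|^2\ge(1+a|\zeta|)^2/2$. So $|F(u)|\le2e^{|u|/2}$ on the diameter, and $|F|\le2e^{CN}$ on the semicircle.

The function
$$\Phi(\zeta)=\Big(\frac12-\frac{\arg\zeta}\pi\Big)\operatorname{Re}\zeta+\frac{\operatorname{Im}\zeta}\pi\log\frac N{|\zeta|}$$
is harmonic and nonnegative on the half-disc, and equals $|u|/2$ on the diameter. The harmonic function $\frac2\pi\arg\frac{N+\zeta}{N-\zeta}$ equals $0$ on the diameter and $1$ on the semicircle. The maximum principle therefore gives
$$\log|F(\zeta)|\le\log2+\Phi(\zeta)+CN\arg\frac{N+\zeta}{N-\zeta}.$$
For $|\zeta|\le1/\log N$, the right side is bounded by an absolute constant. The lower half-disc is treated in the same way. □

### 4.2 The lower bounds on $\bar\delta$

Put $\Lambda=2\log r$ and
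$$\delta_*=c_0\,(r\Lambda^{k-1})^{-1/(k+1)},$$
where the absolute constant $c_0\le2^{-10}$ is fixed in the next lemma. Since $\Lambda^2\le4r$, we have $\delta_*\le\Lambda\delta_*\le2c_0$.

**Lemma 4.4.** *Let $D\in\mathfrak t$ and $G(u)=e^{uD}$, and suppose that*
$$\operatorname{tr}(G(u)e)+\operatorname{tr}\big((G(u)e)^{-1}\big)=2r\cosh(u/2)\qquad(u\in\mathbb R).\tag{9}$$
*For $t>0$ define*
$$Z(t)=\sqrt t\,\big(G(\log t)e,\ G(\log t)^{-*}e\big),\qquad |(X,S)|_t=t^{-1/2}\big\|\big(G(\log t)^{-1}X,\ G(\log t)^*S\big)\big\|.$$
*Let $Z[\delta]$ be the arc (5) or (6) formed from the Taylor coefficients of $Z(1-\delta)$. If $c_0$ is small enough, then for $0\le\delta\le\delta_*$ and $t=1-\delta$,*
$$|Z'(1)|_1=\sqrt r,\qquad|\cdot|_t\le3r|\cdot|_1,\qquad|Z[\delta]-Z(t)|_t\le1/16 .$$

*Proof.* The terms of order $u^2$ in (9) give $\|De\|^2=r/4$. By (2), $Z'(1)=(e/2+De,\ e/2-De)$, which proves the first claim.

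By (2) and (9), $\|G(u)\|_{\rm op}\le2r\cosh(u/2)$ for all $u$. Hence $|\cdot|_t\le r(1+1/t)|\cdot|_1$, which proves the second claim. The same bound places the spectrum of $D$, which is real, in $[-\frac12,\frac12]$.

We have $2r(\cosh(u/2)-1)\le ru^2e^{|u|/2}$. So Lemma 2.2 shows that both $G(u)e-e$ and $G(u)^{-*}e-e$ have norm at most $(1+\sqrt r|u|)^2e^{|u|/2}$.

Apply Lemma 4.3 to their inner products with unit vectors, using the operators $D\oplus0$ and $(-D^*)\oplus0$ and $N=r^2$. For complex $|t'-1|\le1/(2\Lambda)$ we get
$$|Z(t')|_1\le C\sqrt r+C(1+\sqrt r/\Lambda)^2\le Cr\Lambda^{-2}.$$

For $t\le t'\le1$, the group law gives $|Z^{(j)}(t')|_t=t^{-j}|Z^{(j)}(t'/t)|_1$. Here $t\ge1/2$ and $|t'/t-1|\le1/(4\Lambda)$. By Cauchy's estimates,
$$|Z^{(j)}(t')|_t/j!\le Cr\Lambda^{-2}(8\Lambda)^j .$$
The Taylor remainder of (5) is therefore at most $Cr\Lambda^{-2}(8\Lambda\delta_*)^{k+1}=C(8c_0)^{k+1}$. The ellipse adds at most $Cr\delta_*^4\le Cc_0^3$. A small absolute $c_0$ gives the third claim. □

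Call $\mu\in(0,1]$ *good* if, for all $\delta\in[0,\delta_*]$ and $\mu'=(1-\delta)\mu$,
$$\|\hat z_1\|_\mu\le2\sqrt r,\qquad\|\cdot\|_{\mu'}\le4r\|\cdot\|_\mu,\qquad\|\hat z[\delta]-z(\mu')\|_{\mu'}\le1/8 .\tag{10}$$

**Lemma 4.5.** *The number of integers $i\ge0$ for which $[e^{-i-1},e^{-i}]$ contains a value that is not good is bounded in terms of $\mathcal J$, $k$ and $\Psi$ alone.*

*Proof.* For $u\le0$, define $g(u)\in\mathcal T$ by $g(u)e=e^{-u/2}x(e^u)$. By (2), $g(u)^{-*}e=e^{-u/2}s(e^u)$. Put $M(u)=g(u)^{-1}g'(u)\in\mathfrak t$.

*Bounded variation.* By (2) and Lemma 4.2, $\|M(u)e\|\le10\Psi r$. Since $D\mapsto De$ is an isomorphism, $M$ is bounded in terms of $\mathcal J$ and $\Psi$. So is $H$.

By the Tarski-Seidenberg theorem, $H(\mu)$, the entries of $M(\log\mu)$, and their $\mu$-derivatives are semialgebraic functions of $(A,b,c,z^*,\mu)$. Here we use $d/du=\mu\,d/d\mu$. Also $m\le\dim\mathcal J$. The members of a semialgebraic family of subsets of $\mathbb R$ have a uniformly bounded number of components [19].

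Thus $H$ and each entry of $M$ have a number of monotone pieces bounded in terms of $\mathcal J$. Consequently $u\mapsto(M(u),H(e^u))$ has total variation at most some $B=B(\mathcal J,\Psi)$ on $(-\infty,0]$.

*Windows of small variation.* We claim that there is an integer $R=R(\mathcal J,k,\Psi)$ with the following property. If $u_0\le-R$ and the variation on $[u_0-R,u_0+R]$ is at most $1/R$, then $e^{u_0}$ is good.

Suppose not. For each $R$, choose a violating instance and point $u_R$, and put $\mu_R=e^{u_R}$. Along a subsequence, $M_R(u_R)\to D\in\mathfrak t$. The functions $G_R(u)=g_R(u_R)^{-1}g_R(u_R+u)$ solve
$$G_R'(u)=G_R(u)M_R(u_R+u),\qquad G_R(0)=I.$$
Hence $G_R(u)\to e^{uD}$ locally uniformly on $\mathbb R$.

Dividing (8) by $\sqrt{\mu\mu'}$ gives
$$\operatorname{tr}(G_R(u)e)+\operatorname{tr}\big((G_R(u)e)^{-1}\big)=2r\cosh\frac u2-2\sinh\frac u2\,\big(H_R(\mu_Re^u)-H_R(\mu_R)\big).$$
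The last term tends to zero, so $D$ satisfies (9).

The rescaled paths
$$Z_R(t)=\mu_R^{-1/2}\big(g_R(u_R)^{-1}x_R(t\mu_R),\ g_R(u_R)^*s_R(t\mu_R)\big)$$
converge locally uniformly to the curve $Z(t)$ of Lemma 4.4. By (2), the rescaled local norms converge locally uniformly to $|\cdot|_t$.

By Lemma 4.1 with $\gamma=0$ and Lemma 4.2, the $Z_R$ are holomorphic and uniformly bounded on a fixed disc about $t=1$. Vitali's theorem shows that their Taylor coefficients converge too. Each bound in Lemma 4.4 is strictly stronger than its counterpart in (10). So $\mu_R$ is good for large $R$ in the subsequence, a contradiction.

*Counting.* If $i\ge R$ is counted in the lemma, the variation on $[-i-1-R,-i+R]$ exceeds $1/R$. Each point lies in at most $2R+2$ of these intervals. The count is thus at most $R+(2R+2)RB$. □

**Lemma 4.6.** *In every iteration except possibly the last, $\bar\delta\ge\delta_0:=1/(2304\Psi r)$. If such an iteration starts at a good $\mu$, then also $\bar\delta\ge\delta_*$.*

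*Proof.* By Lemmas 4.1 and 4.2, $V\le36\Psi r$. For $\delta\le\delta_0$ we have $32V\delta\le1/2$. The scaled increment $(X,S)$ of the arc then has norm at most $2\sum_{j\ge1}2^{-j}/16=1/8$, where the factor $2$ covers the ellipse. Thus $z[\delta]$ is interior, and
$$\|(v+X)\circ(v+S)-(1-\delta)e\|\le\eta+\delta\sqrt r+\lambda_{\max}(v)\frac{\sqrt2}8+\frac1{128}<\frac{1-\delta}2 .$$
By (1), the test in Step 2 holds.

Now let $\mu$ be good, $\delta\le\delta_*\le2^{-9}$ and $\mu'=(1-\delta)\mu$. Then $V\le8\sqrt r$ and $32V\delta\le\sqrt r/2$. By Lemma 4.1 and (10),
$$\|z[\delta]-\hat z[\delta]\|_{\mu'}\le8r\cdot16\eta\sum_{j=0}^k(\sqrt r/2)^j\le256\,\eta\,r^{1+k/2}\le\frac18 .$$
Hence $\|z[\delta]-z(\mu')\|_{\mu'}\le1/4$. In the scaled coordinates at $z(\mu')$, the point $z[\delta]$ is $(e+X,e+S)$ with $\|(X,S)\|\le1/4$. It is interior, and $\|X+S+X\circ S\|\le\sqrt2/4+1/32<1/2$. Again (1) applies. □

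### 4.3 Iteration complexity

**Theorem 4.7.** *Let $r\ge2$ and $k\ge1$, and let Assumption 1 hold. Algorithm 1, with the arc (5) or, for $k=2$, the ellipse (6), reduces the gap $\langle x,s\rangle$ and both residuals by the factor $\varepsilon$ in at most*
$$C\,(r\log^{k-1}r)^{1/(k+1)}\log\varepsilon^{-1}+C_0(\mathcal J,k,\Psi)$$
*iterations, where $C$ is absolute. The number of iterations is also at most $2304\Psi r\log\varepsilon^{-1}+1$.*

*Proof.* Each iteration lowers $\log\mu$ by at least $\bar\delta$. Leave out the last iteration. By Lemma 4.6, at most $\delta_*^{-1}\log\varepsilon^{-1}$ of the others start at good values. At most $1+\delta_0^{-1}$ start in each interval counted in Lemma 4.5. This gives the first bound. The second follows from $\bar\delta\ge\delta_0$. □

## 5 Optimality of the complexity bound

Fix $k\ge1$ and $\gamma\in(0,1)$. In this section positive constants $c$ and $C$ may depend on $k$ and $\gamma$, and $r$ is large in terms of them.

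A *$k$-flat arc* is a continuous curve $\theta\mapsto(z^\theta,\mu^\theta)$ on a compact interval such that $z^\theta\in\mathcal N(\gamma,\mu^\theta)$ and the points $x^\theta$ lie in an affine subspace of dimension at most $k$. Line segments in the neighborhood are $1$-flat, and planar curves in it are $2$-flat.

### 5.1 Technical results

**Lemma 5.1.** *If $z\in\mathcal N(\gamma,\mu)$, then $\Gamma^{-1}x(\mu)\preceq x\preceq\Gamma x(\mu)$ with $\Gamma=(1-\gamma)^{-2}$.*

*Proof.* Put $a=Q_{x^{-1/2}}x(\mu)$ and $h=Q_{x^{1/2}}s/\mu-e$, and let $\Delta$ be as in Lemma 2.2. The relation $\langle x-x(\mu),s-s(\mu)\rangle=0$ reads $\Delta=\langle e-a,h\rangle$. Hence $\Delta\le\gamma(\sqrt\Delta+\Delta)$, so $\sqrt\Delta\le\gamma/(1-\gamma)$. By Lemma 2.2, the eigenvalues of $a$ and $a^{-1}$ are at most $(1+\sqrt\Delta)^2\le\Gamma$. □

**Lemma 5.2.** *Let a connected subset of an affine hyperplane of $\mathbb R^{k+1}$ consist of points $(\omega_0,\dots,\omega_k)$ with $\omega_0\in[\frac12,2]$ and $|\omega_{i+1}-\omega_i^2|\le\kappa\le1$ for $i<k$. Then $\omega_0$ ranges over an interval $I$ of length at most $C\kappa^{1/(k+1)}$.*

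*Proof.* Write the hyperplane as $a+\sum a_i\omega_i=0$, with a coefficient vector of norm one. By induction $|\omega_i-\omega_0^{2^i}|\le C\kappa$. So $P(t)=a+\sum a_it^{2^i}$ satisfies $|P|\le C\kappa$ on $I$.

The polynomial $P$ has at most $k+2$ terms. By Descartes' rule it has no positive zero of multiplicity $k+2$ or more. Compactness gives $\sum_{j=0}^{k+1}|P^{(j)}|\ge c$ on $[\frac12,2]$, uniformly in the coefficients. Markov's inequality on $I$ now gives $c\le C\kappa|I|^{-(k+1)}$. □

Put
$$N=\lfloor r^{1/(k+4)}\rfloor,\qquad w=e^{u/(4N)},\qquad\beta(u)=\cosh(u/2)-1.$$
For $\sigma\in\{0,\frac12\}$, consider the following real spaces of functions of $u$:
$$U_\sigma=\operatorname{span}\{w^j:j\in\sigma+\mathbb Z,\ |j|\le N\},\qquad E=\operatorname{span}\{w^j:j\in\mathbb Z,\ |j|\le2N\}.$$
Note that $\beta\in E$.

On $U_\sigma$, let $|f|_*=\sup_u|f(u)|e^{-|u|/4}$, and let $T_uf=f(u+\cdot)$ be the shift. Then $|T_uf|_*\le e^{|u|/4}|f|_*$. Applying Lemma 4.3 with $a=0$ and Cauchy's estimate to each $T_uf$ gives
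$$|f'|_*\le C\log N\,|f|_* .\tag{11}$$
We have $\beta(u)\ge c\min\{u^2,1\}e^{|u|/2}$. Using (11) for $|u|\le1$ and the triangle inequality for $|u|\ge1$, we find $C_1\ge1$ such that
$$|T_uf-\chi f|_*^2\le C_1\log^2N\,\beta(u)\,|f|_*^2\qquad\text{for }\chi\in\{1,e^{u/(8N)}\}.\tag{12}$$

By John's theorem, $U_\sigma$ has a Euclidean norm with $|f|_*/\sqrt{2N+1}\le|f|_J\le|f|_*$. We equip $U_\sigma$ with the Euclidean norm
$$\|f\|^2=f(0)^2+\frac{|f|_J^2}{16C_1\log^2N}.$$
In this norm (12) gives
$$\|T_u-I\|_{\rm op}^2\le CN\log^4N\,\beta(u).\tag{13}$$

For $f\in U_\sigma$ with $f(0)=0$, define an operator on $U_\sigma\oplus\mathbb R^2$ and a function by
$$G_f(u)=\begin{pmatrix}T_u&T_uf-\chi f&0\\0&\chi&0\\0&0&\chi^{-1}\end{pmatrix},\qquad\psi_f(u)=\|T_uf-\chi f\|^2,\qquad\chi=e^{\sigma u/(4N)} .$$
Multiplication shows that $G_f$ is a one-parameter group. We have $\psi_f\in E$, and (12) gives
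$$f^2\le\psi_f\le f^2+|f|_*^2\,\beta/16 .\tag{14}$$

The Frobenius norm satisfies $\|G_f(u)\|_F^2=\dim U_\sigma+2+\varrho_\sigma(u)+\psi_f(u)$, where $\varrho_\sigma\in E$ does not depend on $f$. Explicitly,
$$\varrho_\sigma=\|T_u-I\|_F^2+2(\operatorname{tr}T_u-\dim U_\sigma)+(\chi^2+\chi^{-2}-2).$$
The exponents of $U_\sigma$ are symmetric about zero. Together with (13), this gives $0\le\varrho_\sigma\le N^3\beta$.

**Lemma 5.3.** *Every $\psi\in E$ with $\beta/2\le\psi\le\beta$ is a sum of functions $\psi_f$, taken over $2N$ elements of $U_0$ and $2N$ elements of $U_{1/2}$ that vanish at $0$.*

*Proof.* A polynomial that is nonnegative on $[0,\infty)$ has the form $a_1^2+a_2^2+w(a_3^2+a_4^2)$, with no term of larger degree [20, Section 1.21]. Applying this to $w^{2N}(\psi-\beta/2)$ gives $\psi-\beta/2=\sum_{i=1}^4f_i^2$, with each $f_i$ in $U_0$ or $U_{1/2}$.

Since $f_i^2\le\beta$, we have $f_i(0)=0$ and $|f_i|_*\le1$. By (14), $\psi-\sum\psi_{f_i}$ lies between $\beta/4$ and $\beta/2$. Twice this remainder again satisfies the hypothesis.

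Iterating expresses $\psi$ as a series $\sum\psi_f$ with $\sum|f|_*^2<\infty$. For each $\sigma$, the function $\psi_f$ is linear in $f\otimes f$. The series $\sum f\otimes f$ converges to a positive semidefinite tensor over $\{f\in U_\sigma:f(0)=0\}$. This space has dimension at most $2N$, so the tensor is a sum of $2N$ terms $f\otimes f$. □

The logarithm in the lower bound comes from the sharpness of (11).

**Lemma 5.4.** *There is a function $\varphi$ with $\varphi(0)=1$ and $\varphi'\ge c\log N$ on $[0,1/N]$, such that $\varphi^{2^i}\in U_0$ and $|\varphi^{2^i}|_*\le C$ for $0\le i\le k$.*

*Proof.* Put $n=\lfloor N/2^k\rfloor$, $\theta_j=\pi(2j-1)/(2n)$ and
$$\Pi(w)=w^{-n}\prod_{j=1}^n(w-e^{i\theta_j})^2,\qquad\varphi(u)=1+\operatorname{Im}\frac{\Pi(w)}{\Pi(1)} .$$
The numbers $e^{\pm i\theta_j}$ are the roots of $w^{2n}+1$. So $|\Pi(w)|=w^n+w^{-n}$ for $w>0$. Hence $|\varphi(u)|\le2e^{n|u|/(4N)}$, which gives the claims about the powers.

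Logarithmic differentiation gives $\Pi'(1)/\Pi(1)=i\sum_j\cot(\theta_j/2)$. Therefore
$$\varphi'(0)=\frac1{4N}\sum_{j=1}^n\cot\frac{\theta_j}2\ge\frac1{4N}\sum_{j\le n/2}\frac n{2j-1}\ge c\log N.$$
By (11), $|\varphi''|\le C\log^2N$ on $[0,1]$, and the claim on $[0,1/N]$ follows. □

### 5.2 The lower bound for SDO

**Theorem 5.5.** *Fix $k\ge1$ and $\gamma\in(0,1)$. For every large $r$, there is an SDO problem of order $r$ with the following properties. The point $(I,0,I)$ is feasible, and Assumption 1 holds with $\rho=\Psi=1$. Along every $k$-flat arc, $\log\mu$ varies by at most $C(r\log^{k-1}r)^{-1/(k+1)}$.*

*Consequently, for every $\varepsilon\in(0,1)$, a method that changes $\mu$ only along $k$-flat arcs needs at least*
$$c\,(r\log^{k-1}r)^{1/(k+1)}\log\varepsilon^{-1}$$
*arcs to pass from $\mu=1$ to $\mu=\varepsilon$.*

*Proof.* *The group.* Put $V=c_1\sqrt r/\log N$ and $f_i=V(\varphi^{2^i}-1)\in U_0$ for $0\le i\le k$. By (12) and (14), a small constant $c_1$ ensures $\sum_i\psi_{f_i}\le r\beta/4$.

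Let $G(u)$ be the orthogonal direct sum of:

- the blocks $G_{f_0},\dots,G_{f_k}$;
- the block of the zero function in $U_0$;
- $2N$ further blocks $G_f$ for each $\sigma$, to be chosen below;
- an identity matrix that brings the order to $r$.

There is room for these blocks, since their total order is $\mathcal O(N^2)$. Their terms $\varrho_\sigma$ sum to at most $5N^4\beta\le r\beta/4$. Hence $r\beta-\sum\varrho_\sigma-\sum_i\psi_{f_i}$ lies between $r\beta/2$ and $r\beta$.

By Lemma 5.3, scaled by $r$, we can choose the further blocks so that their functions $\psi_f$ sum to this difference. In an orthonormal basis we then have
$$\|G(u)\|_F^2=r\cosh(u/2).$$

*The problem.* Put
$$X(u)=e^{u/2}G(u)G(u)^T,\qquad S(u)=e^{u/2}G(u)^{-T}G(u)^{-1}.$$
Then $X(u)S(u)=e^uI$, and
$$\langle X(u),S(u')\rangle=e^{(u+u')/2}\|G(u-u')\|_F^2=\tfrac r2(e^u+e^{u'}).$$
It follows that $\langle X(u)-I,S(u')-I\rangle=0$ for all $u,u'$.

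Choose a surjective $A$ with kernel $\operatorname{span}\{X(u)-I:u\in\mathbb R\}$. Take $b=AI$ and the cost matrix $I$. Then $(X(u),S(u))$ is the central point for $\mu=e^u$. Both matrices have trace $r(1+e^u)/2$. Any limit point as $u\to-\infty$ therefore verifies Assumption 1 with $\Psi=1$.

*Normalizing an arc.* Consider a $k$-flat arc along which $u=\log\mu$ varies by $\delta$. Its primal points $X$ lie in $\mathcal W=\operatorname{span}\{X(u):u\in\mathbb R\}$. By Lemma 5.1 they satisfy
$$\Gamma^{-1}X(u)\preceq X\preceq\Gamma X(u).\tag{15}$$
The linear map $X\mapsto e^{u'/2}G(u')XG(u')^T$ preserves $\preceq$ and sends $X(u)$ to $X(u+u')$. Passing to a subarc and applying such a map, we may assume that $u$ ranges over $[0,\delta']$, where $\delta'=\min\{\delta,1/N\}$.

*A chain of squares.* Let $\ell\in U_0$ represent evaluation at $0$, so that $\|\ell\|\le1$. In the block of $f_i$, restrict the bilinear forms $X(u)$ and $X$ to the vectors $(\ell,0,0)$ and $(0,1,0)$. We obtain, respectively,
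$$e^{u/2}\begin{pmatrix}h(u)+f_i(u)^2&f_i(u)\\f_i(u)&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}p_i&q_i\\q_i&\nu\end{pmatrix}.$$
Here $h(u)=\|T_u^*\ell\|^2\le4$ by (13). Let $p$ be the corresponding upper left entry of $X$ in the block of the zero function.

Every linear relation that holds for all $X(u)$ holds on $\mathcal W$. In particular $\nu$ does not depend on $i$. Also, $f_i^2=Vf_{i+1}-2Vf_i$ implies
$$p_i=p+Vq_{i+1}-2Vq_i\qquad(i<k).$$
With $\omega_i=1+q_i/(V\nu)$, this becomes
$$\omega_{i+1}-\omega_i^2=\frac{(p_i-q_i^2/\nu)-p}{V^2\nu}.$$

By (15), $\nu\ge e^{u/2}/\Gamma$ and $0\le p\le4\Gamma e^{u/2}$. Testing (15) on the vector $(1,-f_i(u))$ gives
$$(p_i-q_i^2/\nu)+\nu\,(q_i/\nu-f_i(u))^2\le4\Gamma e^{u/2},$$
and both terms on the left are nonnegative. Hence
$$|\omega_{i+1}-\omega_i^2|\le4\Gamma^2/V^2,\qquad|\omega_0-\varphi(u)|\le2\Gamma/V .$$
In particular $\omega_0\in[\frac12,2]$, by (11).

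*The length of the arc.* The vectors $(\nu,q_0,\dots,q_k)\in\mathbb R^{k+2}$ along the arc span a space of dimension at most $k+1$. So the points $\omega$ lie in an affine hyperplane. Lemmas 5.2 and 5.4 give
$$c\,\delta'\log N\le\varphi(\delta')-\varphi(0)\le CV^{-2/(k+1)}+4\Gamma/V .$$
Thus $\delta'\le C(r\log^{k-1}r)^{-1/(k+1)}$. For large $r$ this is less than $1/N$, so $\delta=\delta'$. □

Theorem 5.5 applies to Algorithm 1, whose correctors keep $\mu$ fixed. By (1), it also applies with $k=2$ to the algorithm of [1] started at $(I,0,I)$.

### 5.3 A lower bound for SOCO in a wider neighborhood

Without the logarithm, the bound holds for an explicit problem under a much weaker centrality condition.

**Proposition 5.6.** *Fix $k\ge1$ and $\Gamma\ge1$. For large $r$, consider the rank $r$ problem*
$$\min\ \omega_k\quad\text{s.t.}\quad\begin{pmatrix}1&\omega_i\\\omega_i&\omega_{i+1}\end{pmatrix}\succeq0\ \ (0\le i<k),\qquad\omega_0\ge0\ \ (r-2k\text{ times}).$$
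*Let a continuous trajectory of strictly feasible primal-dual points satisfy $\lambda_{\max}(Q_{x^{1/2}}s)\le\Gamma\mu$, where $\mu=\langle x,s\rangle/r$, and reduce $\mu$ by a factor $\varepsilon\le1/2$. Suppose that it consists of pieces whose primal parts lie in $k$-dimensional affine subspaces. Then it has at least $c(k,\Gamma)\,r^{1/(k+1)}\log\varepsilon^{-1}$ pieces.*

*Proof.* By dual feasibility, the $i$th dual block has off-diagonal entry $-\pi_i/2$ and lower right entry $\pi_{i+1}$. Here $\pi_k=1$, and $\pi_0$ is the sum of the scalar dual slacks. Its upper left entry is at least $\pi_i^2/(4\pi_{i+1})$.

Put $P_i=\pi_i\omega_i$ and $R_i=\pi_{i+1}\omega_i^2$. The $i$th block contributes at most $2\Gamma\mu$ to $\langle x,s\rangle$, so
$$(P_{i+1}-R_i)+(R_i-P_i/2)^2/R_i\le2\Gamma\mu .$$
Both terms are nonnegative, and $(r-2k\Gamma)\mu\le P_0\le r\mu$. By induction, $R_i$ and $P_{i+1}$ equal $(1+o(1))2^{-i-1}r\mu$, uniformly as $r\to\infty$.

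Hence $\omega_{i+1}/\omega_i^2=P_{i+1}/R_i=1+\mathcal O(1/r)$ and $\omega_0^{2^k}=(1+o(1))2^{-k}r\mu$. So $\log\omega_0$ decreases by at least $c\log\varepsilon^{-1}$ in total.

Rescale a piece by $\omega_i\mapsto a^{2^i}\omega_i$ so that it starts at $\omega_0=1$. By Lemma 5.2, $\omega_0$ moves by $\mathcal O(r^{-1/(k+1)})$ for as long as it stays in $[\frac12,2]$. It therefore never leaves that interval, and each piece changes $\log\omega_0$ by $\mathcal O(r^{-1/(k+1)})$. □

## 6 Conclusion

Consider SO problems with an optimal pair of zero gap, and fix the order $k$ of the arcs. As $\varepsilon\to0$, the worst-case number of predictor arcs per digit in the Frobenius neighborhood is $\Theta((r\log^{k-1}r)^{1/(k+1)})$. It is attained from an infeasible start, with the gap and the residuals decreasing at the same rate. In this sense the ellipse is faster than every line search, and no other planar curve improves on it by more than a constant factor.

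We have not determined the size of the additive constant in Theorem 4.7. We also do not know whether one corrector per iteration suffices for the upper bound.
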